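# Higher Order Affine Epiderivatives of Tame Convex Maps: Finite Termination, Duality and Optimality Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study convex set-valued maps between finite-dimensional spaces whose epigraphs are closed and tame, that is, definable in some o-minimal structure. Nonsmooth, exponential and infinitely flat data are allowed. If the epigraph lies in $R^N$, has interior points and contains no line, then along every tame interior arc there is an essentially unique nondegenerate epiderivative. The main theorem states that repeated differentiation terminates. Each step that changes the affine type of the epigraph gains a dimension of symmetry. After at most $N$ such steps, the epigraph is affinely equivalent to that of a quadratic map ordered by a homogeneous cone. For a constrained problem with a full-dimensional domain and a bounded level set, we also obtain an epiderivative at a solution that is homogeneous with a matrix exponent. It yields asymptotic Wolfe type duality, a Kuhn-Tucker type criterion and the growth exponent of the solution, without any constraint qualification.

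**Keywords:** Higher order epiderivative; O-minimal structure; Homogeneous cone; Wolfe type duality; Optimality conditions; Set-valued optimization.

## 1 Introduction

An epiderivative of a set-valued map is obtained by magnifying its epigraph. The first order theory was developed by Jahn and Rauh [2]. Magnification along polynomial arcs gives the higher order tangent sets of Aubin and Frankowska [1], which Li, Teo and Yang [3] applied to optimality conditions. Chen, Li and Teo [4] used these sets to define higher order weak epiderivatives. They obtained duality theorems and Kuhn-Tucker type conditions for Henig minimal solutions of convex problems, under Slater, domination and pseudo-Lipschitz assumptions. Other higher order constructions appear in [5–7]. At second order there is a full theory, in which a single auxiliary convex problem describes growth, duality and sensitivity [8, 9]. For more degenerate convex problems, sharp error bounds are known for particular classes, such as convex polynomial systems [10] and the exponential cone [11].

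The higher order tangent sets magnify all directions at the same rate, and this loses information. Once a nonzero direction is used, they are empty or contain a line. For the directions used in [4], they are ordinary tangent cones (Remark 2.1). Moreover, polynomial arcs can miss the growth order of a convex function entirely (Example 6.1). This raises two questions. Is there a higher order epiderivative that never degenerates? If so, does further differentiation keep producing new objects, or does the hierarchy end?

We answer both questions for finite-dimensional problems with closed convex tame epigraphs. The magnification is taken to be an affine map determined by the epigraph itself. Suppose first that the epigraph lies in $R^N$, has interior points and contains no line.

- Along every tame interior arc, the magnified epigraphs converge to a set of the same kind. Every higher order tangent set with interior points is an affine preimage of such a limit (Theorem 3.1).
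- A chain of derivatives, each affinely inequivalent to its predecessor, has length at most $N$. Every maximal chain ends, up to affine equivalence, at the epigraph of a quadratic map ordered by a homogeneous cone (Theorem 3.2). The bound $N$ is attained.

Next suppose that the domain is full-dimensional and that the level set of a given solution is bounded. Then there is an epiderivative at that solution which preserves the ordering cones and is homogeneous with a matrix exponent (Theorem 4.1). In a tame family of such problems, every member is close to a homogeneous one at all but a bounded number of binary scales, however ill-conditioned its data are (Theorem 4.2).

Several ideas are borrowed. Schulz [12] found weighted homogeneous principal parts for smooth convex functions of finite type, which is the closest predecessor of Theorem 4.1. Normalization of convex domains goes back to Benzécri [13] and Frankel [14], and we use Macbeath's regions [16] for it. Domains with cocompact affine symmetry are studied in [13, 15]. Gaining symmetry by magnification is the principle behind Federer's dimension reduction [17], and it has an o-minimal counterpart in Peterzil and Steinhorn [18]. Matrix exponents are familiar from regular variation [19], and the counting of exceptional scales from [20]. The main theorem relies on the o-minimal theory of Hausdorff limits [22, 23] and on Vinberg's description of homogeneous domains [24]. We know of no earlier version of Theorem 3.2, nor of Theorems 4.1 and 4.2 in this generality.

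Section 2 collects the tools. Section 3 constructs the affine epiderivatives and proves termination. Section 4 treats the epiderivative at a solution. Sections 5 and 6 apply it to duality and to optimality conditions, by standard convex analysis.

## 2 Preliminaries and Tame Convex Sets

Let $X=R^n$, $Y$ and $Z$ be Euclidean spaces, identified with their duals. Let $C\subset Y$ and $D\subset Z$ be pointed closed convex cones with nonempty interiors. Put $W=Y\times Z$, $K=C\times D$ and $N=\dim(X\times W)$. We write $w\le w'$ if $w'-w\in K$. The dual cone of $K$ is $K^*$, and $C^\sharp$ is the set of functionals that are positive on $C\setminus\{0\}$. Minimal and weakly minimal points are denoted by Min and WMin, and the closed unit ball by $B$. For $F:X\to2^Y$ and $G:X\to2^Z$, set
$$\Phi(x)=F(x)\times G(x),\qquad \mathrm{epi}(\Phi)=\{(x,w)\mid w\in\Phi(x)+K\}.$$

Fix an o-minimal expansion of the real field, and call its definable sets and maps *tame*. One may take the semialgebraic sets, or the sets definable from polynomials and the exponential function [27]. We assume that $C$ and $D$ are tame. We use the following facts from [21].

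- First order constructions preserve tameness.
- A bounded tame function of $h>0$ has a limit as $h\to0^+$, and every tame function is monotone for small $h$.
- In a tame family of subsets of $R$, the number of connected components is bounded.
- Tame families of nonempty sets have tame selections, and tame equivalence relations have tame sets of representatives.
- Dimension is preserved by tame bijections and is additive on products.

Convergence of closed sets is in the sense of Painlevé-Kuratowski, that is, pointwise convergence of distance functions. It makes the closed subsets of $R^N$ a compact metrizable space. In particular, a tame family of closed sets indexed by $h>0$ converges as $h\to0^+$.

A collection of sets is *tame* if it consists of the fibres of one tame set. Its dimension is that of a tame parameter set listing each member once. We put $\dim\emptyset=-\infty$.

**Lemma 2.1** ([22, 23]) *Let $\mathcal C$ be a nonempty tame collection of closed subsets of $R^N$. Then $\mathrm{cl}\,\mathcal C$ is a tame collection, and*
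$$\dim(\mathrm{cl}\,\mathcal C\setminus\mathcal C)<\dim\mathcal C .$$

The cited result concerns Hausdorff limits of compact sets. The form above follows by adjoining the point at infinity and using stereographic projection.

**Lemma 2.2** ([8, Chapter 4]) *Let closed convex sets $\Omega^k$ converge to $\Omega\ne\emptyset$.*

(i) *Every compact subset of $\mathrm{int}\,\Omega$ lies in $\Omega^k$ for large $k$. If $\Omega$ is bounded, the convergence holds in the Hausdorff metric.*

(ii) *If affine maps $P_k$ converge to $P$ and the range of $P$ meets $\mathrm{int}\,\Omega$, then $P_k^{-1}(\Omega^k)\to P^{-1}(\Omega)$. In particular, intersections of two such sequences converge when the limits have a common interior point.*

(iii) *The metric projections onto $\Omega^k$ converge pointwise to the projection onto $\Omega$.*

A *convex body* is a compact convex set with interior points. A convex body $M=-M$ in $R^d$ contains a unique ellipsoid of maximal volume, and this ellipsoid depends continuously on $M$ (see [25]). Write it as $A(M)B$, where $A(M)$ is lower triangular with positive diagonal. This matrix is unique, and John's theorem gives
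$$A(M)B\subset M\subset\sqrt d\,A(M)B. \tag{1}$$
Uniqueness implies $A(LM)=LA(M)$ for every lower triangular $L$ with positive diagonal. The map $M\mapsto A(M)$ is tame on tame families.

**Definition 2.1** ([1]) The $m^{th}$-order adjacent set of $\Omega$ at $(z_0,v_1,\cdots,v_{m-1})$ is
$$T^{\flat(m)}_\Omega(z_0,v_1,\cdots,v_{m-1})=\mathop{\rm Liminf}_{h\to0^+}\frac{\Omega-\gamma(h)}{h^m},\qquad \gamma(h)=z_0+\sum_{i<m}h^iv_i. \tag{2}$$

For tame $\Omega$ this is a limit, so the adjacent and contingent sets coincide.

**Remark 2.1** (a) Let $v_i$ be the first nonzero direction. Replacing $h$ by $h+ch^{m-i+1}$ shows that (2) is invariant under translation by $Rv_i$.

(b) Let $\Omega$ be convex, $z_0\in\Omega$, and $v_i=p_i-z_0$ with $p_i\in\Omega$, as in [4]. Let $\bar p$ be the barycentre of $z_0,p_1,\cdots,p_{m-1}$. For small $h$, $\gamma(h)$ is a convex combination of these points with positive coefficients, so $\Omega$ has the same tangent cone at $\gamma(h)$ as at $\bar p$. Also $\gamma(h)+h^ms(p-\bar p)\in\Omega$ for $p\in\Omega$, $s>0$ and small $h$. Hence (2) is the first order tangent cone $T_\Omega(\bar p)$.

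## 3 Higher Order Affine Epiderivatives

A closed convex set $\Omega\subset R^N$ is called *proper* if it has interior points and contains no line. Let $\mathcal G$ be the group of affine maps of $R^N$ whose linear part is lower triangular with positive diagonal.

**Definition 3.1** Let $\Omega$ be proper and $z\in\mathrm{int}\,\Omega$. The set $M_z=(\Omega-z)\cap(z-\Omega)$ is a symmetric convex body. Put
$$g_z(q)=z+A(M_z)q,\qquad \Omega_z=g_z^{-1}(\Omega),\qquad \mathcal O(\Omega)=\{\Omega_z\mid z\in\mathrm{int}\,\Omega\}.$$
Let $\mathcal N$ be the collection of proper sets $\Omega$ with $0\in\mathrm{int}\,\Omega$ and $A(\Omega\cap-\Omega)=I$.

**Lemma 3.1** (i) *For $g\in\mathcal G$, one has $g^{-1}\Omega\in\mathcal N$ if and only if $g=g_z$ for some $z\in\mathrm{int}\,\Omega$. Thus $\mathcal O(\Omega)=\mathcal G\Omega\cap\mathcal N$.*

(ii) *Let closed convex sets $\Omega^k$ converge to a proper set $\Omega$, and let $z_k\to z\in\mathrm{int}\,\Omega$. For large $k$, $\Omega^k$ is proper and $z_k\in\mathrm{int}\,\Omega^k$. The corresponding normalizing maps converge to $g_z$, and $(\Omega^k)_{z_k}\to\Omega_z$.*

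(iii) *$\mathcal N$ is compact. If $\Omega'\in\mathrm{cl}\,\mathcal O(\Omega)$, then $\mathcal O(\Omega')\subset\mathrm{cl}\,\mathcal O(\Omega)$.*

**Proof.** Part (i) follows from $A(LM)=LA(M)$, with $z=g(0)$.

In (ii), Lemma 2.2 shows that $(\Omega^k-z_k)\cap(z_k-\Omega^k)\to M_z$ in the Hausdorff metric. These sets are therefore eventually convex bodies, and the assertions follow from the continuity of $A$.

If $\Omega^k\in\mathcal N$ and $\Omega^k\to\Omega$, then $B\subset\Omega$. Hence $\Omega^k\cap-\Omega^k\to\Omega\cap-\Omega$, and (1) and the continuity of $A$ give $\Omega\in\mathcal N$. Finally, if $\Omega_{z_k}\to\Omega'$ and $z\in\mathrm{int}\,\Omega'$, then $(\Omega_{z_k})_z$ belongs to $\mathcal O(\Omega)$ by (i) and tends to $\Omega'_z$ by (ii). □

**Theorem 3.1** (Existence and universality) *Let $\Omega$ be proper and tame, and let $z(h)$, $0<h<h_0$, be a tame arc in $\mathrm{int}\,\Omega$.*

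(i) *The limit $T=\lim_{h\to0^+}\Omega_{z(h)}$ exists and is proper and tame.*

(ii) *Let $\Lambda(h)$ be a tame family of invertible matrices such that $\Lambda(h)^{-1}(\Omega-z(h))\to\widetilde T$ and $0\in\mathrm{int}\,\widetilde T$. Then $\widetilde T=P^{-1}(T)$ for a linear map $P$. This map is invertible if and only if $\widetilde T$ is proper.*

**Proof.** The family $\Omega_{z(h)}$ is tame and lies in the compact set $\mathcal N$. This proves (i).

In (ii), Lemma 2.2(i) gives $c>0$ with $c\Lambda(h)B\subset M_{z(h)}$ for small $h$. By (1), the tame family $P(h)=A(M_{z(h)})^{-1}\Lambda(h)$ is bounded, so it has a limit $P$. Since
$$\Lambda(h)^{-1}(\Omega-z(h))=P(h)^{-1}(\Omega_{z(h)})$$
and $0\in\mathrm{int}\,T$, Lemma 2.2(ii) yields $\widetilde T=P^{-1}(T)$. This set contains a line exactly when $\ker P\ne\{0\}$. □

We call $T$ the *affine tangent set* of $\Omega$ along the arc. By (ii), it is the only proper limit of this kind, up to linear isomorphism. If $v_m$ is an interior point of (2), we may take $z(h)=\gamma(h)+h^mv_m$ and $\Lambda(h)=h^mI$. Then (2) equals $v_m+P^{-1}(T)$.

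Now let $\Omega=\mathrm{epi}(\Phi)$, with the coordinates of $X$ listed first. Then
$$g_{z(h)}(u,w)=(x_h+A_hu,\ w_h+L_hu+R_hw).$$
Thus $\Omega_{z(h)}$ is the epigraph, for the cone $R_h^{-1}K$, of the difference quotient
$$u\mapsto R_h^{-1}\big(\Phi(x_h+A_hu)-w_h-L_hu\big).$$
The tame family $R_h^{-1}K$ converges to a nonzero closed convex cone $K'$.

**Definition 3.2** The *affine epiderivative* of $\Phi$ along $z(\cdot)$ is
$$D\Phi(u)=\mathrm{Min}_{K'}\{w\mid(u,w)\in T\}.$$

**Proposition 3.1** *The cone $K'$ is pointed, and $T$ is the epigraph of $D\Phi$ for $K'$. In particular, the domination property holds automatically.*

**Proof.** Passing to the limit gives $T+\{0\}\times K'\subset T$. Since $T$ contains no line, $K'$ is pointed. For the same reason, if $(u,w)\in T$, the set $\{w'\in w-K'\mid(u,w')\in T\}$ has no nonzero recession direction and is compact. Minimizing over it a functional positive on $K'\setminus\{0\}$ gives a point of $D\Phi(u)\cap(w-K')$. □

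The construction can now be repeated.

**Definition 3.3** Let $\Omega$ be proper and tame. A *derivative* of $\Omega$ is a set affinely equivalent to one of its affine tangent sets. It is *strict* if it is not affinely equivalent to $\Omega$.

Put $\Gamma(\Omega)=\{g\in\mathcal G\mid g\Omega=\Omega\}$. The *symmetry rank* $r(\Omega)$ is the maximum of $\dim\Gamma(\widetilde\Omega)$ over all $\widetilde\Omega$ affinely equivalent to $\Omega$. The set $\Omega$ is *homogeneous* if its affine automorphisms act transitively on its interior.

**Lemma 3.2** *Let $\Omega$ be proper and tame, and let $\Omega'$ be proper. The following are equivalent:*

(a) *$\Omega'$ is a derivative of $\Omega$;*

(b) *$\Omega'$ is a limit of sets affinely equivalent to $\Omega$;*

(c) *$\Omega'$ is affinely equivalent to a member of $\mathrm{cl}\,\mathcal O(\Omega)$.*

**Proof.** Clearly (a) implies (b).

Let $\Omega^k\to\Omega'$ as in (b), and fix $z\in\mathrm{int}\,\Omega'$. For large $k$, write $(\Omega^k)_z=\psi_k^{-1}\Omega$ with $\psi_k$ affine and invertible, and put $z_k=\psi_k(0)$. Since $(\Omega^k)_z\in\mathcal N$, the linear part of $\psi_k$ maps $B$ onto the maximal ellipsoid of $M_{z_k}$. Hence $\psi_k=g_{z_k}O_k$ with $O_k$ orthogonal. Along a subsequence $O_k\to O$, and
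$$\Omega_{z_k}=O_k(\Omega^k)_z\to O\,\Omega'_z.$$
This proves (c).

Finally, a set $\Omega''\in\mathrm{cl}\,\mathcal O(\Omega)$ is tame by Lemma 2.1. Tame selection gives an arc $z(h)$ such that the distance functions of $\Omega_{z(h)}$ and $\Omega''$ differ by less than $h$ on $h^{-1}B$. Thus (c) implies (a). □

By (b), the notion of derivative does not depend on coordinates, and a derivative of a derivative is a derivative.

**Lemma 3.3** (Vinberg [24]) *A proper homogeneous convex set is affinely equivalent to*
$$\{(u,v)\in R^d\times R^{N-d}\mid v\in Q(u)+V\}, \tag{3}$$
*where $0\le d<N$, $V$ is a proper homogeneous cone, and $Q$ is a homogeneous quadratic map with $Q(u)\in V\setminus\{0\}$ for $u\neq0$.*

We can now prove the main result.

**Theorem 3.2** (Finite termination) *Let $\Omega\subset R^N$ be a proper tame convex set.*

(i) *If $\Omega'$ is a strict derivative of $\Omega$, then $r(\Omega)<r(\Omega')\le N$.*

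(ii) *The following are equivalent: $\Omega$ has no strict derivative; $r(\Omega)=N$; $\Omega$ is homogeneous.*

(iii) *Let $\Omega=\Omega^0,\Omega^1,\cdots,\Omega^k$ be a chain in which each set is a strict derivative of the preceding one. Then $k\le N-r(\Omega)$. If the chain cannot be continued, then $\Omega^k$ is affinely equivalent to a quadratic epigraph (3).*

**Proof.** *Step 1: the dimension of $\mathcal O(\Omega)$.* The group $\Gamma=\Gamma(\Omega)$ is tame and closed. By Lemma 3.1(i),
$$\varphi\, g_z=g_{\varphi(z)}\qquad(\varphi\in\Gamma,\ z\in\mathrm{int}\,\Omega). \tag{4}$$
Thus $\varphi=g_{\varphi(z)}g_z^{-1}$. Since $z\mapsto g_z$ is continuous, $\Gamma$ acts freely and properly on $\mathrm{int}\,\Omega$.

Moreover, $\Omega_z=\Omega_{z'}$ holds exactly when $g_{z'}g_z^{-1}\in\Gamma$. By (4), this means $z'\in\Gamma z$. Let $\Sigma$ be a tame set of representatives of the orbits. It lists each member of $\mathcal O(\Omega)$ once, and $(\varphi,z)\mapsto\varphi(z)$ is a tame bijection from $\Gamma\times\Sigma$ onto $\mathrm{int}\,\Omega$. Therefore
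$$\dim\mathcal O(\Omega)=N-\dim\Gamma(\Omega). \tag{5}$$
This holds for every proper tame set. In particular, all symmetry ranks are at most $N$.

*Step 2: gain of symmetry.* By Lemma 3.2, we may replace $\Omega$ by an affine image and assume $\dim\Gamma(\Omega)=r(\Omega)$. Let
$$\Omega''\in\mathrm{cl}\,\mathcal O(\Omega)\setminus\mathcal O(\Omega).$$
This set is tame and belongs to $\mathcal N$, so it lies outside the orbit $\mathcal G\Omega$. Distinct orbits are disjoint, and Lemma 3.1 gives
$$\mathcal O(\Omega'')\subset\mathrm{cl}\,\mathcal O(\Omega)\setminus\mathcal O(\Omega).$$
Lemma 2.1 and (5) now imply
$$r(\Omega'')\ge\dim\Gamma(\Omega'')>\dim\Gamma(\Omega)=r(\Omega). \tag{6}$$
By Lemma 3.2(c), every strict derivative is affinely equivalent to such a set $\Omega''$. This proves (i). It also shows that there is no strict derivative when $r(\Omega)=N$.

*Step 3: compactness of the quotient.* Suppose that $\Omega$ has no strict derivative. A set $\Omega''$ as in Step 2 would be strict by (6). Hence $\mathcal O(\Omega)$ is closed, and so it is compact.

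By Lemma 3.1(ii), the proper sets form an open subset of the compact space of closed convex sets. The orbit $\mathcal G\Omega$ is closed in this open subset. Indeed, suppose that $\Omega^k\in\mathcal G\Omega$ tend to a proper set $\Omega'$, and let $z\in\mathrm{int}\,\Omega'$. Then $\Omega'_z=\lim(\Omega^k)_z\in\mathcal O(\Omega)$, so $\Omega'\in\mathcal G\Omega$.

Thus $\mathcal G\Omega$ is locally compact. For a transitive continuous action of a second countable Lie group on a locally compact Hausdorff space, the orbit map is open (see [26]). Hence $\Gamma g\mapsto g^{-1}\Omega$ is a homeomorphism from $\Gamma\backslash\mathcal G$ onto $\mathcal G\Omega$. The preimage $\{\Gamma g_z\mid z\in\mathrm{int}\,\Omega\}$ of $\mathcal O(\Omega)$ is therefore compact. Evaluation at $0$ maps it continuously onto $\Gamma\backslash\mathrm{int}\,\Omega$, so this quotient is compact.

*Step 4: transitivity.* In homogeneous coordinates, $\mathcal G$ consists of triangular matrices with positive diagonal. An element of a compact subgroup is therefore unipotent with bounded powers, so it is the identity. The group $\Gamma$ has finitely many components because it is tame. A Lie group with finitely many components is diffeomorphic to the product of a maximal compact subgroup and a Euclidean space [26, Chapter XV]. Hence $\Gamma$ is contractible.

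The action is free and proper. So $\mathrm{int}\,\Omega\to\Gamma\backslash\mathrm{int}\,\Omega$ is a principal bundle over a connected manifold without boundary, of dimension $N-\dim\Gamma$. The fibre and the total space are contractible, and hence so is the base. By Step 3 the base is compact. A compact manifold without boundary has nonzero top homology modulo $2$, so the base is a point. Thus $\Gamma$ is transitive and $r(\Omega)=N$.

Conversely, suppose that $\Omega$ is homogeneous. An automorphism taking $z$ to $z'$ takes the maximal ellipsoid at $z$ to that at $z'$. All members of $\mathcal O(\Omega)$ are then orthogonal images of one set, and so are their limits. Hence $\Omega$ has no strict derivative. This proves (ii).

Part (iii) follows from (i), (ii) and Lemma 3.3. □

It follows that a nearly quadratic piece can be found near every point and at every scale, uniformly in the data.

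**Corollary 3.1** *Let a tame family of proper convex sets be given, and let $\mathcal U$ be an open subset of $\mathcal N$ containing all its homogeneous members. There is a compact set $\mathcal K\subset\mathcal G$ with the following property. For every $\Omega$ in the family and every $z\in\mathrm{int}\,\Omega$, some $z'\in\mathrm{int}\,\Omega$ satisfies $g_z^{-1}g_{z'}\in\mathcal K$ and $\Omega_{z'}\in\mathcal U$.*

**Proof.** The closure $\mathcal C$ of the collection of all the sets $\Omega_z$ is compact, and its members are tame. By Theorem 3.2 and Lemma 3.2, each $\Omega'\in\mathcal C$ has a point $q$ with $\Omega'_q\in\mathcal U$. By Lemma 3.1(ii), the same $q$ works on a neighbourhood of $\Omega'$, with normalizing maps in a compact set. Cover $\mathcal C$ by finitely many such neighbourhoods. For $\Omega_z$ in one of them, take $z'=g_z(q)$ and use Lemma 3.1(i). □

**Example 3.1** Let $f(x)=e^{-1/x}$ on $(0,1/2]$, with $f(0)=0$. All ordinary derivatives vanish at $0$. However,
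$$\frac{f(h+h^2u)}{f(h)}\to e^u,\qquad \frac{e^{hu}-1-hu}{h^2}\to\frac{u^2}2 .$$
The three epigraphs form a maximal chain of length $N=2$. In any dimension, the sets $[0,\infty)^j\times[0,1]^{N-j}$, $0\le j\le N$, form a chain of length $N$.

**Example 3.2** Tameness cannot be dropped from Theorem 3.2(i). Let $f$ be the piecewise linear interpolant of $x^2$ on $[-1,1]$ at the points $\pm2^{-j}$, $j\ge0$, with $f(0)=0$. Then $4^kf(2^{-k}x)$ tends to the interpolant at all integer powers $\pm2^j$. The two epigraphs are not affinely equivalent, since only the first lies in a strip. The automorphisms of each permute a countable, affinely spanning set of extreme points. Hence both have symmetry rank $0$.

## 4 The Weak Epiderivative at a Solution

Consider the problem
$$\text{(SOP)}\qquad \min F(x)\quad\text{s.t.}\quad G(x)\cap(-D)\ne\emptyset .$$
Let $(x_0,y_0)$ be feasible, and fix $e\in\mathrm{int}K$. In this section we magnify $W$ at a single rate, so that the ordering cones are preserved.

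For $E\subset X\times W$, put $S_E(w)=\{u\mid(u,w)\in E\}$. Call $E$ *admissible* if it is closed and convex, $0\in E$, $E+\{0\}\times K\subset E$, and $S_E(e)$ is a convex body. The set of interest is
$$E=\mathrm{epi}(\Phi)-(x_0,(y_0,0)). \tag{7}$$

This set is admissible when $\mathrm{epi}(\Phi)$ is closed and convex, $\mathrm{dom}(\Phi)$ has interior points, and the level set $S_E(0)$ is bounded. Indeed, $S_E(e)$ and $S_E(0)$ have the same recession cone, and $S_E(e)$ contains a small multiple of any simplex in $\mathrm{dom}(\Phi)-x_0$. The last two conditions can be arranged by restricting $x$ to a ball about $x_0$ in the affine hull of the domain.

For admissible $E$, convexity gives
$$c\,S_E(w)\subset S_E(w')\qquad\text{whenever }0<c\le1\text{ and }cw\le w'. \tag{8}$$
Hence $S_E(w)$ is a convex body for $w\in\mathrm{int}K$, and it depends continuously on $w$. For $t>0$, define
$$A_E(t)=A\big(S_E(te)-S_E(te)\big),\qquad E_t=\{(A_E(t)^{-1}u,\ w/t)\mid(u,w)\in E\}.$$
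The identity $A(LM)=LA(M)$ yields
$$A_{E_t}(s)=A_E(t)^{-1}A_E(st),\qquad (E_t)_s=E_{st}. \tag{9}$$
Let $\mathcal M$ be the collection of admissible sets with $A_E(1)=I$. Every $E_t$ belongs to $\mathcal M$.

**Lemma 4.1** *$\mathcal M$ is compact. For $w\in\mathrm{int}K$ and $s>0$, the maps $E\mapsto S_E(w)$, $E\mapsto A_E(s)$ and $E\mapsto E_s$ are continuous on $\mathcal M$.*

**Proof.** Let $E^k\in\mathcal M$ tend to $E$. By (1) and (8), the sets $S_{E^k}(w)$ are uniformly bounded. Their cluster points lie in $S_E(w)$.

Conversely, let $u\in S_E(w)$, and choose $(u_k,w_k)\in E^k$ tending to $(u,w)$. Since $w\in\mathrm{int}K$, there are $c_k\in(0,1]$ with $c_k\to1$ and $c_kw_k\le w$. By (8), $c_ku_k\in S_{E^k}(w)$. Thus $S_{E^k}(w)\to S_E(w)$ in the Hausdorff metric.

In particular, $B\subset S_E(e)-S_E(e)$, so $E$ is admissible. The remaining assertions follow from the continuity of $A$. □

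**Theorem 4.1** *Let $E$ be admissible and tame.*

(i) *The limit $T=\lim_{t\to0^+}E_t$ exists and is admissible and tame.*

(ii) *There is a real lower triangular matrix $J$, with eigenvalues in $[0,1]$, such that for all $s>0$,*
$$(u,w)\in T\iff(s^Ju,\ sw)\in T,\qquad \lim_{t\to0^+}A_E(t)^{-1}A_E(st)=s^J. \tag{10}$$

(iii) *Suppose that replacing $A_E(t)$ by other invertible matrices $\Lambda(t)$ also gives an admissible limit $\widetilde T$. Then $\widetilde T$ and $T$ differ by a linear automorphism of $X$.*

**Proof.** Part (i) follows from tameness and the compactness of $\mathcal M$.

By (9) and Lemma 4.1, $T_s=\lim E_{st}=T$ for all $s$. Applying (9) to $T$ gives $A_T(ss')=A_T(s)A_T(s')$. This homomorphism is continuous, so $A_T(s)=s^J$ for a real lower triangular $J$. The first statement in (10) is the equality $T_s=T$. The second is $A_{E_t}(s)\to A_T(s)$. For $s\le1$, (8) gives
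$$sS_T(e)\subset s^JS_T(e)\subset S_T(e).$$
Hence $s^J$ and $s^{I-J}$ are bounded as $s\to0^+$, and the eigenvalues lie in $[0,1]$.

For (iii), the argument of Lemma 4.1 and Lemma 2.2(i) show that $\Lambda(t)^{-1}S_E(te)$ converges to the convex body $S_{\widetilde T}(e)$ in the Hausdorff metric. Comparing difference bodies, we see that $A_E(t)^{-1}\Lambda(t)$ and its inverse are bounded. Any cluster point is the required automorphism. □

**Definition 4.1** The *weak affine epiderivative* of $\Phi$ at $(x_0,y_0)$ is
$$D_w\Phi(u)=\mathrm{WMin}_K\{w\mid(u,w)\in T\},$$
where $T$ is obtained from (7). The matrix $J$ is its *exponent*.

**Remark 4.1** If $(x_0,y_0)$ is weakly minimal, the weak domination property assumed in [4] holds automatically for this derivative. Indeed, $E$ misses the open set $X\times(-\mathrm{int}K)$, and hence so does $T$. For $(u,w)\in T$, there is then a largest $\tau\ge0$ with $(u,w-\tau e)\in T$, and $w-\tau e\in D_w\Phi(u)$.

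Let $\mathcal F$ be the closed set of all $T\in\mathcal M$ with $T_s=T$ for every $s$. As in the preceding proof, each such $T$ is homogeneous with a matrix exponent.

**Theorem 4.2** (Uniformity) *Let $\{E^\theta\}$ be a tame family of admissible sets, and let $\mathcal U$ be an open neighbourhood of $\mathcal F$ in $\mathcal M$. There is an integer $k_0$ such that, for every $\theta$, the set $\{t>0\mid E^\theta_t\notin\mathcal U\}$ is covered by $k_0$ intervals of the form $[\tau,2\tau]$.*

**Proof.** Each point of the compact set $\mathcal M\setminus\mathcal U$ has a closed neighbourhood that misses $\mathcal F$ and is defined by finitely many inequalities $|d(q_i,E)-c_i|\le\delta$. Let $\mathcal Z$ be a finite union of such neighbourhoods covering $\mathcal M\setminus\mathcal U$. The sets $I_\theta=\{t\mid E^\theta_t\in\mathcal Z\}$ form a tame family, so they have boundedly many components. It remains to bound the logarithmic lengths of these components.

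If there is no bound, we can choose $\theta_k$ and $t_k$ with $[t_k/k,\,kt_k]\subset I_{\theta_k}$. A subsequence of $E^{\theta_k}_{t_k}$ converges to some $E^\infty\in\mathcal M$, which is tame by Lemma 2.1. By (9) and Lemma 4.1, $E^\infty_s\in\mathcal Z$ for every $s>0$. Theorem 4.1 then gives $\lim_{s\to0^+}E^\infty_s\in\mathcal Z\cap\mathcal F$, a contradiction. □

**Example 4.1** The exponent need not be diagonalizable. Take $X=R^2$, $W=R$, $e=1$, and
$$J_0=\begin{pmatrix}1/2&0\\1/2&1/2\end{pmatrix},\qquad E=\mathrm{cl\,conv}\{(s^{J_0}u,s)\mid u\in B,\ s>0\}.$$
The symmetric part of $J_0$ has eigenvalues $1/4$ and $3/4$, so $\|s^{J_0}\|\le1+s$. Hence $B\subset S_E(1)\subset2B$. The set $E$ is admissible and is definable with the exponential function. Since $S_E(t)=t^{J_0}S_E(1)$, the diameter of $S_E(t)$ is of order $t^{1/2}\log(1/t)$ as $t\to0^+$. By Theorem 4.1(iii), $T$ is a linear image of $E$, so its exponent is not diagonalizable. No rescaling by powers of $t$ along fixed axes has an admissible limit.

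## 5 Wolfe Type Duality

For admissible $E$, $\ell\in X^*$ and $w\in\mathrm{int}K$, consider
$$\mathrm P(E,\ell,w):\qquad\max\ \ell(u)\quad\text{s.t.}\quad(u,w)\in E,$$
and denote its value by $v_E(\ell,w)$. For the set (7), this problem measures how far a solution can move when the objectives and constraints of (SOP) are relaxed by $w$. Objective values can be measured too, by including $y$ among the decision variables. The Wolfe type dual is
$$\begin{aligned}\mathrm{WD}(E,\ell,w):\qquad\min\quad&\ell(\hat u)+\xi(w-\hat w)\\ \text{s.t.}\quad&\xi(w')\ge\ell(u')\quad\text{for all }(u',w')\in T_E(\hat u,\hat w),\\&(\hat u,\hat w)\in E,\quad\xi=(\lambda,\mu)\in K^*.\end{aligned}$$
Call $(u,\xi)$ a *Kuhn-Tucker pair* for $(E,\ell,w)$ if $(u,w)\in E$ and
$$\xi(w'-w)\ge\ell(u'-u)\qquad\text{for all }(u',w')\in E. \tag{11}$$

**Proposition 5.1** (Weak and strong duality) *For admissible $E$ and $w\in\mathrm{int}K$, Kuhn-Tucker pairs exist. Each such pair gives optimal solutions $u$ and $(u,w,\xi)$ of the two problems, and the optimal values are equal.*

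**Proof.** For primal and dual feasible points, $(u-\hat u,w-\hat w)\in T_E(\hat u,\hat w)$. This gives weak duality.

The primal maximum is attained at some $u$, because $S_E(w)$ is compact. The concave function $v_E(\ell,\cdot)$ is finite near $w$, so it has a supergradient $\xi$ there, and (11) holds. For any pair satisfying (11), the choice $u'=u$, $w'\in w+K$ shows that $\xi\in K^*$. Thus $(u,w,\xi)$ is dual feasible with value $\ell(u)$. □

This applies to $T$, whether or not (SOP) satisfies a constraint qualification. The next two theorems show that the derivative problem describes the original one, including its unbounded multipliers. From now on, $E$ is admissible and tame, $A(t)=A_E(t)$, and $T$ and $J$ are as in Theorem 4.1.

**Theorem 5.1** (Asymptotic strong duality) *Let $\ell\ne0$, $w\in\mathrm{int}K$ and $\sigma(t)=\|A(t)^\top\ell\|$.*

(i) *The limit $\ell_0=\lim_{t\to0^+}A(t)^\top\ell/\sigma(t)$ exists and satisfies $J^\top\ell_0=a\ell_0$ for an eigenvalue $a$ of $J$. Moreover, $\sigma(st)/\sigma(t)\to s^a$ for all $s>0$.*

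(ii) *Let $(u_t,\xi_t)$ be Kuhn-Tucker pairs for $(E,\ell,tw)$. Then the pairs*
$$\big(A(t)^{-1}u_t,\ \ t\,\xi_t/\sigma(t)\big) \tag{12}$$
*are bounded, and each cluster point as $t\to0^+$ is a Kuhn-Tucker pair for $(T,\ell_0,w)$.*

(iii) *The ratio $v_E(\ell,tw)/\sigma(t)$ tends to the common value of $\mathrm P(T,\ell_0,w)$ and $\mathrm{WD}(T,\ell_0,w)$.*

**Proof.** The unit vectors $\ell_t=A(t)^\top\ell/\sigma(t)$ converge by tameness. By (10),
$$\frac{\sigma(st)}{\sigma(t)}\,\ell_{st}=\big(A(t)^{-1}A(st)\big)^\top\ell_t\to(s^J)^\top\ell_0 .$$
Hence $\ell_0$ is an eigenvector of every $(s^J)^\top$, and (i) follows.

Substitution in (11) shows that (12) is a Kuhn-Tucker pair $(\tilde u_t,\tilde\xi_t)$ for $(E_t,\ell_t,w)$. The points $\tilde u_t$ are bounded by (1) and (8). Taking $(u',w')=0$ in (11) gives $\tilde\xi_t(w)\le\ell_t(\tilde u_t)$. Since $\tilde\xi_t\in K^*$ and $w\in\mathrm{int}K$, the functionals $\tilde\xi_t$ are bounded. Every point of $T$ is a limit of points of $E_t$, so (11) passes to the limit. This proves (ii).

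Part (iii) follows from (ii), because $v_E(\ell,tw)/\sigma(t)=\ell_t(\tilde u_t)$. □

**Theorem 5.2** (Converse duality) *Let $(u,\xi)$ be a Kuhn-Tucker pair for $(T,\ell,w)$, where $w\in\mathrm{int}K$. For small $t$, there are $(\ell_t,w_t)\to(\ell,w)$ and Kuhn-Tucker pairs for $(E_t,\ell_t,w_t)$ that converge to $(u,\xi)$.*

**Proof.** By (11), the projection of $q=(u+\ell,\ w-\xi)$ onto $T$ is $(u,w)$. Let $(u_t,w_t)$ be its projection onto $E_t$, and put $(\ell_t,-\xi_t)=q-(u_t,w_t)$. The projection inequality is (11) for $E_t$. Convergence follows from Lemma 2.2(iii). □

## 6 Kuhn-Tucker Type Optimality Conditions

Let $E$ be given by (7), and assume that it is admissible and tame. In finite dimensions, $(x_0,y_0)$ is *Henig minimal* if it is weakly minimal for some convex cone $C'\ne Y$ with $C\setminus\{0\}\subset\mathrm{int}\,C'$.

**Theorem 6.1** (Necessary and sufficient condition) *The following are equivalent:*

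(a) *there are $\lambda\in C^\sharp$ and $\mu\in D^*$ such that $\lambda(y-y_0)+\mu(z)\ge0$ for all $x\in X$, $y\in F(x)$ and $z\in G(x)$;*

(b) *the origin is minimal for the derivative problem, that is, no $(u,y,z)\in T$ has $y\in-C\setminus\{0\}$ and $z\in-D$.*

*These conditions imply Henig minimality. They are equivalent to it when the constraint is incorporated into $\mathrm{dom}(F)$, so that $Z=\{0\}$.*

**Proof.** Let $U$ be the projection of $E$ onto $W$. We claim that the projection of $T$ is the closed cone $P=\mathrm{cl\,cone}(U)$. It is clearly contained in $P$. Conversely, let $w\in P$. Since $U$ is convex and contains $0$, there are $w_t\to w$ with $tw_t\in U$. Choose $u_t$ with $(u_t,w_t)\in E_t$. For small $t$, we have $w_t\le ce$ with a fixed $c$, so the points $u_t$ are bounded. A cluster point $u$ satisfies $(u,w)\in T$. This proves the claim.

If (a) holds, then $(\lambda,\mu)$ is nonnegative on $P$, which gives (b).

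If (b) holds, let $\Theta$ be a compact base of $C$. The compact convex set $-\Theta\times\{0\}$ misses $P$. Strict separation gives $(\lambda,\mu)$ that is nonnegative on $P\supset K$, with $\lambda>0$ on $\Theta$. This is (a).

Condition (a) gives Henig minimality with $C'=\{y\mid\lambda(y)\ge0\}$. If $Z=\{0\}$ and $(x_0,y_0)$ is Henig minimal, then $U$ misses $-\mathrm{int}\,C'$. So does $P$, and (b) follows. □

Put $\rho(t)=\max\{\|u\|\mid u\in S_E(te)\}$. We say that $(x_0,y_0)$ is *isolated of order* $m$ if $\rho(t)=O(t^{1/m})$ as $t\to0^+$. For a scalar function $f$, this is the growth condition $f(x)-f(x_0)\ge c\|x-x_0\|^m$ near $x_0$.

**Theorem 6.2** (Order of a solution) *Let $a$ be the smallest eigenvalue of $J$. Then*
$$\lim_{t\to0^+}\frac{\log\rho(t)}{\log t}=a.$$
*Thus $ma\ge1$ is necessary, and $ma>1$ is sufficient, for $(x_0,y_0)$ to be isolated of order $m$. It is isolated of some finite order if and only if $S_T(0)=\{0\}$.*

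**Proof.** Since $0\in S_E(te)$, (1) shows that $\rho(t)$ and $\|A(t)\|$ agree up to bounded factors. If a positive tame function $\sigma$ satisfies $\sigma(t/2)/\sigma(t)\to2^{-b}$, then iteration and monotonicity give $\sigma(t)=t^{b+o(1)}$.

Applying Theorem 5.1(i) to the coordinate functionals, we obtain $\|A(t)\|\le t^{a+o(1)}$. For the reverse inequality, choose $j$ with $J_{jj}=a$. All the matrices in (10) are triangular, so $A_{jj}(t/2)/A_{jj}(t)\to2^{-a}$. Hence $\|A(t)\|\ge A_{jj}(t)=t^{a+o(1)}$.

It remains to show that $a>0$ exactly when $S_T(0)=\{0\}$. The set $S_T(0)$ is the intersection of the nested compact sets $s^JS_T(e)$, $s>0$. If $a>0$, then $s^J\to0$ as $s\to0^+$, and the intersection is $\{0\}$. If $a=0$, choose $\ell\ne0$ with $J^\top\ell=0$. The maximum of $|\ell|$ on $s^JS_T(e)$ is positive and independent of $s$, so the intersection contains a nonzero point. □

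**Remark 6.1** The eigenvalue $a$ does not decide the borderline case $ma=1$. Both $\|x\|^2$ and Example 4.1 have $a=1/2$, but only the first is isolated of order $2$.

The last example shows that polynomial arcs cannot replace the affine epiderivative in Theorem 6.2.

**Example 6.1** Fix $m>1$. The function $\phi(s)=s/\log(1/s)$, with $\phi(0)=0$, is convex and $1$-Lipschitz on $[0,1/8]$. Let $\Sigma\subset R^2$ be its graph. Let $f$ be the largest convex $1$-Lipschitz function on $R^2$ with
$$f(s,\phi(s))\le s^m\qquad(0\le s\le1/8).$$
It is the supremum of the affine functions with these properties, so it is definable with the exponential function.

A small multiple of $\|x\|^m$, continued linearly in $\|x\|$ outside $B$, is a minorant of $f$. Hence the growth order of $f$ at $0$ is exactly $m$, and $a=1/m$. Other minorants are $d(x,\mathrm{conv}\,\Sigma)$ and, for each $\delta>0$, a small positive multiple of $x_2-\delta x_1$.

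Let $x(h)=h^k(v+O(h))$, with $k\ge1$ and $v\ne0$, be any polynomial arc.

- If $v_1<0$ or $v_2<0$, the distance minorant gives $f(x(h))\ge ch^k$.
- If $v_2>0$, the linear minorant with small $\delta$ gives the same bound.
- If $v_1>0=v_2$, then $f(x(h))\ge\frac12\big(\phi(x_1(h))-x_2(h)\big)\ge ch^k/\log(1/h)$.

Thus $f(x(h))=\|x(h)\|^{1+o(1)}$ along every such arc. Polynomial arcs report the exponent $1$ for every value of $m$, whereas the affine epiderivative gives the true order.
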